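# Positive definite kernels on covariance matrices: classification and optimal approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which divergences $D$ between covariance matrices give positive definite Gaussian kernels $\exp(-\lambda D)$. We consider all divergences that are invariant under orthogonal changes of basis and additive over diagonal blocks, a class containing the standard Riemannian, optimal transport and entropic examples. Our first result shows that in any dimension $n\ge3$, the kernel is positive definite for every $\lambda>0$ if and only if $D$ is the squared distance of a *spectral feature map*, which transforms the eigenvalues and keeps the eigenvectors. For every other analytic divergence, the values of $\lambda$ that are valid in all dimensions are integer multiples of a single number. We then show that spectral feature maps are also optimal approximations: for every divergence in the class, no kernel has smaller dimension-independent distortion than the best spectral one. This gives the exact distortions of the Bures-Wasserstein distance and of all operator convex Jensen divergences.

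## 1 Introduction

This work is about kernel methods whose inputs are covariance matrices or covariance operators. The usual construction chooses a divergence $D$ suited to the data and forms $\exp(-\lambda D)$. We call $\lambda$ the bandwidth. We ask for which $D$ this kernel is positive definite, whether tuning $\lambda$ can repair the remaining cases, and which positive definite kernel best replaces a divergence that fails.

These questions have mostly been studied one divergence at a time. The Log-Euclidean and power-Euclidean distances give positive definite kernels [15], as does the Log-Hilbert-Schmidt distance between operators [18]. A Riemannian geodesic distance does so for all bandwidths only if the metric is flat [11], which led Feragen and Hauberg [10] to ask about restricted ranges of bandwidths. The flatness criterion does not cover divergences that are not geodesic. Among those, Sra [23] found the admissible bandwidths of the Stein divergence. Virosztek [26] asked whether the quantum Jensen-Shannon divergence is a squared Hilbert space distance, and Zhang [28] showed that on the positive cone it is not. Harmonic analysis describes kernels invariant under the whole general linear group [21], but most of the divergences in use lack that invariance. To our knowledge, there has been no classification covering these cases together, nor a general description of the best approximating kernel.

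**Contributions of this work.** For orthogonally invariant, block-additive divergences, we prove the following.

1. In each dimension $n\ge3$, the Gaussian kernel is positive definite for all bandwidths exactly when $D$ comes from a spectral feature map (Theorem 1). Among Jensen divergences with a $C^2$ generator, this leaves only multiples of the squared Frobenius distance.
2. For any other analytic divergence, the bandwidths valid in all dimensions lie in a set $\{\lambda_0,2\lambda_0,\ldots\}$ (Theorem 3). The discreteness known for the Stein kernel is thus a general phenomenon.
3. The least *dimension-independent* distortion achievable by any kernel is achieved by a spectral feature map (Theorem 4).
4. We compute this distortion in closed form for the Bures-Wasserstein and $\alpha$-Procrustes distances and for all operator convex Jensen divergences (Theorem 5 and Corollary 6).

**Related techniques.** Theorem 1 rests on Gleason's theorem [13], whose use for vector-valued maps is familiar from the Mackey-Gleason problem [7]. Theorem 3 rests on Thoma's theorem [25]. Its proof also borrows Okounkov's averaging over transpositions [20] and the viewpoint of reflection positive graph parameters [24]. The proof of Theorem 4 uses the averaging of embeddings from [1] and the comparison of sides and diagonals from [9].

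## 2 Divergences between covariance matrices

For a nonempty set $J\subset\mathbb R$, let $\mathrm{Sym}_n(J)$ be the set of real symmetric $n\times n$ matrices with all eigenvalues in $J$. A *divergence* is a family of functions $D_n:\mathrm{Sym}_n(J)^2\to[0,\infty)$, $n\ge1$, with the properties below. We usually omit the index $n$.

- **A1** $D$ is continuous, $D(A,B)=D(B,A)$, and $D(A,A)=0$.
- **A2** $D(UAU^T,UBU^T)=D(A,B)$ for every orthogonal $U$.
- **A3** $D(A\oplus A',B\oplus B')=D(A,B)+D(A',B')$.

For centered Gaussian measures, A3 says that independent components contribute additively. We write $\delta=D_1$ for the restriction of $D$ to scalars.

### 2.1 Background: Examples and Hilbertian functions

The following satisfy A1-A3 on $J=(0,\infty)$.

1. The squared Log-Euclidean [3] and power-Euclidean [8] distances $\|f(A)-f(B)\|_F^2$, with $f(x)=\log x$ or $x^\alpha/\alpha$.
2. The squared affine-invariant distance $D_{\rm ai}(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F^2$ [4].
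3. The squared Bures-Wasserstein distance [5]
$$D_{\rm BW}(A,B)=\mathrm{tr}[A+B-2(A^{1/2}BA^{1/2})^{1/2}]=\min_{U\in O(n)}\|A^{1/2}-B^{1/2}U\|_F^2,$$
and the squared $\alpha$-Procrustes distances $\alpha^{-2}D_{\rm BW}(A^{2\alpha},B^{2\alpha})$, $\alpha\ne0$ [17].
4. The Jensen divergence of a convex function $f$,
$$D_f(A,B)=\tfrac12\mathrm{tr}f(A)+\tfrac12\mathrm{tr}f(B)-\mathrm{tr}f\big(\tfrac{A+B}2\big).$$
The generators $-\log x$, $x\log x$ and $x^\alpha$ with $1<\alpha\le2$ give the Stein, quantum Jensen-Shannon and, up to scale, Jensen-Tsallis divergences.

Distances based on Cholesky factors violate A2 and are outside our scope.

A function $\psi$ on $X\times X$ is *Hilbertian* if $\psi(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for some map $\Phi$ into a real Hilbert space. For symmetric $\psi$ vanishing on the diagonal, Schoenberg's theorem [22] gives two equivalent conditions:

- $e^{-\lambda\psi}$ is a positive definite kernel for every $\lambda>0$;
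- $\sum_{i,j}z_iz_j\psi(x_i,x_j)\le0$ whenever $\sum_iz_i=0$.

In particular, Hilbertian functions form a convex cone that is closed under pointwise limits.

### 2.2 Spectral feature maps

Let $A=\sum_ia_iu_iu_i^T$ and $B=\sum_jb_jv_jv_j^T$ be spectral decompositions. For $\zeta:J\times J\to\mathbb R$, define
$$\zeta^\sharp(A,B)=\sum_{i,j}\zeta(a_i,b_j)\langle u_i,v_j\rangle^2. \tag{1}$$
These weights are standard in quantum hypothesis testing [19]. The value does not depend on the choice of eigenvectors, and $\zeta\le\zeta'$ implies $\zeta^\sharp\le\zeta'^\sharp$.

A map $\phi:J\to\mathcal H$ into a Hilbert space induces the *spectral feature map*
$$\phi(A)=\sum_i\phi(a_i)\otimes u_iu_i^T\in\mathcal H\otimes\mathbb R^{n\times n}.$$
The matrix $(\langle u_i,v_j\rangle^2)$ is doubly stochastic, so
$$\zeta(a,b)=\|\phi(a)-\phi(b)\|^2\quad\Longrightarrow\quad\zeta^\sharp(A,B)=\|\phi(A)-\phi(B)\|^2. \tag{2}$$
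Even when $\mathcal H$ is infinite-dimensional, (1) evaluates this distance from the two eigendecompositions and $n^2$ values of $\zeta$.

## 3 Classification of positive definite Gaussian kernels

### 3.1 All bandwidths in a fixed dimension

**Theorem 1 (Classification).** *Assume A1-A3 and fix $n\ge3$. The kernel $e^{-\lambda D}$ is positive definite on $\mathrm{Sym}_n(J)$ for every $\lambda>0$ if and only if $\delta$ is Hilbertian and $D_n=\delta^\sharp$.*

A Hilbertian divergence is therefore determined by its values on scalars. This gives a test on $2\times2$ matrices. Let $R_\theta$ be the rotation by $\theta$ and put $A_\theta=R_\theta\,\mathrm{diag}(a,b)R_\theta^T$. Then
$$\zeta^\sharp(A_0,A_\theta)=2\zeta(a,b)\sin^2\theta \tag{3}$$
for every symmetric $\zeta$ vanishing on the diagonal. When the limit exists, define the *rotation cost*
$$\rho(a,b)=\lim_{\theta\to0}\frac{D(A_0,A_\theta)}{2\theta^2}.$$
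Appending a common block changes neither $D$ nor $\delta^\sharp$. Hence $\rho=\delta$ whenever $D_n$ is Hilbertian for some $n\ge3$. The values in the following table are computed in Section 5.1.

| Divergence | $\delta(a,b)$ | $\rho(a,b)$ |
|---|---|---|
| $D_{\rm ai}$ | $\log^2(a/b)$ | $(a-b)^2/(ab)$ |
| $D_{\rm BW}$ | $(\sqrt a-\sqrt b)^2$ | $(a-b)^2/(2a+2b)$ |
| $D_f$, $f\in C^1$ | $\frac{f(a)+f(b)}2-f(\frac{a+b}2)$ | $\frac18(a-b)(f'(a)-f'(b))$ |

**Corollary 2 (Jensen divergences).** *Let $f$ be convex and $C^2$ on an open interval $J$, and let $n\ge3$. Then $D_f$ is Hilbertian on $\mathrm{Sym}_n(J)$ if and only if $f$ is a polynomial of degree at most two.*

**Remark.** Theorem 1 fails for $n=2$. Take $J=\{0,1\}$ and $D(P,Q)=\mathrm{tr}\,h((P-Q)^2)$, where $h(s)=\frac12[1-(1-2s)^3]$. Two rank-one projections at angle $\theta$ have divergence $1-\cos^32\theta$, which violates (3). Yet $D_2$ is Hilbertian. To see this, send the projection onto the line at angle $\theta$ to $2^{-1/2}(\cos2\theta,\sin2\theta)^{\otimes3}$, and send $0$ and $I$ to $\pm2^{-1/2}e$, with $e$ a unit vector orthogonal to these.

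### 3.2 Individual bandwidths in all dimensions

A kernel method needs only one bandwidth, so we next consider
$$\Lambda(D)=\{\lambda>0:\ e^{-\lambda D}\text{ is positive definite on }\mathrm{Sym}_n(J)\text{ for every }n\}.$$
This is the relevant set for covariance operators. A regularized sample covariance operator on an infinite-dimensional Hilbert space has the form $\gamma I+C$, with $C$ of finite rank. Finitely many such operators differ from $\gamma I$ only on a common finite-dimensional subspace. By A2-A3, $D$ is well defined on all operators of this form with spectrum in $J$, and $e^{-\lambda D}$ is positive definite on them exactly when $\lambda\in\Lambda(D)$.

The next theorem, and only this one, needs a further assumption.

- **A4** $J$ is an open interval and every $D_n$ is real analytic.

**Theorem 3 (Bandwidth dichotomy).** *Under A1-A4, exactly one of the following holds.*

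*(i) $\delta$ is Hilbertian, $D=\delta^\sharp$ in every dimension, and $\Lambda(D)=(0,\infty)$.*

*(ii) $\Lambda(D)\subset\{\lambda_0,2\lambda_0,3\lambda_0,\ldots\}$ for some $\lambda_0>0$.*

Thus an interval of valid bandwidths, or just two with an irrational ratio, forces a spectral feature map. In case (ii) the set may be empty. It need not be: for the Stein divergence, $\Lambda(D)=\{\frac12,1,\frac32,\ldots\}$ by [23].

By the table and Corollary 2, case (ii) holds for $D_{\rm ai}$, for $D_{\rm BW}$, and for every Jensen divergence whose generator is analytic and not a polynomial of degree at most two. This is so however short the interval $J$ is.

## 4 Optimal approximation by positive definite kernels

Every positive definite kernel $K$ induces the Hilbertian function $K(A,A)+K(B,B)-2K(A,B)$. The best that any kernel can do for $D$ is measured by
$$c_n(D)=\inf\{C\ge1:\ D\le\psi\le C^2D\text{ for some Hilbertian }\psi\text{ on }\mathrm{Sym}_n(J)\},$$
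with $\inf\emptyset=\infty$. This is the least distortion of $\sqrt D$ in a Hilbert space. By A3 it is nondecreasing in $n$, and we put $c(D)=\sup_nc_n(D)$. No invariance or additivity is required of $\psi$, and it may be chosen separately in each dimension.

**Theorem 4 (Optimality of spectral feature maps).** *Assume A1-A3 and let $1\le C<\infty$. Then $c(D)\le C$ if and only if there is a Hilbertian function $\zeta$ on $J$ such that*
$$D\le\zeta^\sharp\le C^2D\quad\text{in every dimension.}$$

**Remark.** By compactness, for each $C<c(D)$ there is a finite set of matrices on which no Hilbertian function has distortion at most $C$. So even a kernel fitted to the data set cannot improve on the spectral one in the worst case. The proof gives no bound on the size or dimension of this set.

For many divergences the optimal $\zeta$ is a multiple of $\delta$.

**Theorem 5 (Closed form for the distortion).** *Assume A1-A3. Suppose that $J$ has at least two points, that $\rho$ exists, and that $\delta$ and $\rho$ are positive off the diagonal. Then*
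$$c(D)^2\ \ge\ \sup_{a\ne b}\max\left\{\frac{\rho(a,b)}{\delta(a,b)},\frac{\delta(a,b)}{\rho(a,b)}\right\}.$$
*Equality holds if $\delta$ is Hilbertian and either $\delta^\sharp\le D\le\rho^\sharp$ or $\rho^\sharp\le D\le\delta^\sharp$. In that case a multiple of $\delta^\sharp$ is optimal whenever $c(D)<\infty$.*

**Corollary 6 (Exact distortions).** *Let $\gamma>0$ and $\kappa>1$.*

*(i) On $J=[\gamma,\kappa\gamma]$, the squared $\alpha$-Procrustes distance has*
$$c(D)=\frac{\sqrt{2(1+\kappa^{2\alpha})}}{1+\kappa^\alpha},$$
*attained by $A\mapsto A^\alpha/\alpha$. The Bures-Wasserstein case is $\alpha=\frac12$.*

*(ii) Let $f$ be operator convex on $(0,\infty)$ and not affine, and let $J\subset(0,\infty)$ be a nondegenerate interval. Then*
$$c(D_f)^2=\sup_{a\ne b\in J}\frac{(a-b)(f'(a)-f'(b))}{4f(a)+4f(b)-8f(\frac{a+b}2)}.$$
*In particular, for $1<\alpha\le2$,*
$$c(D_{x^\alpha})^2=\frac{\alpha}{4-2^{3-\alpha}}\ \text{ on }(0,\infty),\qquad c(D_{-\log})^2=\frac{(\kappa-1)^2}{8\kappa\log\frac{1+\kappa}{2\sqrt\kappa}}\ \text{ on }[\gamma,\kappa\gamma].$$

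As $\kappa\to\infty$, part (i) recovers the constant $\sqrt2$ of Araki and Yamagami [2], which is known to be optimal on the whole positive semidefinite cone [6]. Part (ii) shows, for example, that the Jensen-Tsallis divergence of order $\frac32$ has optimal distortion about $1.13$, regardless of conditioning.

**Remark.** The equality case of Theorem 5 also covers $D_{\rm ai}$. The bound $\delta^\sharp\le D_{\rm ai}$ is the exponential metric increasing property [4, Chapter 6]. The bound $D_{\rm ai}\le\rho^\sharp=\mathrm{tr}(A^{-1}B+B^{-1}A-2I)$ follows from $\log^2x\le x+x^{-1}-2$.

## 5 Proofs of main results

In this section we fix $\gamma\in J$ and put
$$k(a,b)=\tfrac12[\delta(a,\gamma)+\delta(b,\gamma)-\delta(a,b)].$$
Then $k(a,\gamma)=0$ and $\delta(a,b)=k(a,a)+k(b,b)-2k(a,b)$.

### 5.1 Proofs for the classification in a fixed dimension

**Lemma 7 (Gleason [13]).** *Let $n\ge3$. If a nonnegative function on the unit sphere of $\mathbb R^n$ has the same sum over every orthonormal basis, then it is the restriction of a quadratic form.*

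By adding a constant, the same holds for bounded functions.

**Proof of Theorem 1.** Sufficiency follows from (2) and Schoenberg's theorem.

For necessity, write $D_n(A,B)=\|\Phi(A)-\Phi(B)\|^2$ with $\Phi(\gamma I)=0$. Restricting to the matrices $a\oplus\gamma I$ shows that $\delta$ is Hilbertian. Polarization gives
$$\langle\Phi(A),\Phi(B)\rangle=\tfrac12[D(A,\gamma I)+D(B,\gamma I)-D(A,B)]. \tag{4}$$
If $A$ and $B$ are diagonal in a common orthonormal basis, with entries $a_i$ and $b_i$, then A2-A3 turn (4) into
$$\langle\Phi(A),\Phi(B)\rangle=\sum_ik(a_i,b_i). \tag{5}$$

For a unit vector $u$, put $\eta(a,u)=\Phi(\gamma I+(a-\gamma)uu^T)$. Let $A=\sum_ia_iu_iu_i^T$. By (5), the squared norms of $\Phi(A)$ and $\sum_i\eta(a_i,u_i)$, and their inner product, all equal $\sum_ik(a_i,a_i)$. Hence
$$\Phi(A)=\sum_i\eta(a_i,u_i). \tag{6}$$

Fix $a,b,u$ and let $g(v)=\langle\eta(a,u),\eta(b,v)\rangle$. Then $g(v)^2\le k(a,a)k(b,b)$. By (6) applied to $bI$, the sum of $g$ over any orthonormal basis is $\langle\eta(a,u),\Phi(bI)\rangle$. Lemma 7 therefore gives $g(v)=v^TMv$ with $M$ symmetric.

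By (5), $g(u)=k(a,b)$ and $g$ vanishes on $u^\perp$. By (4) and A2, $g$ is invariant under the reflection $I-2uu^T$, so $u^TMw=0$ for $w\perp u$. Thus $g(v)=k(a,b)\langle u,v\rangle^2$. Together with (6), this gives for arbitrary $A,B$
$$\langle\Phi(A),\Phi(B)\rangle=\sum_{i,j}k(a_i,b_j)\langle u_i,v_j\rangle^2.$$
Expanding $\|\Phi(A)-\Phi(B)\|^2$ and using double stochasticity yields $D_n=\delta^\sharp$. ∎

**Computation of the table.** The eigenvalues of $A_0^{-1}A_\theta$ are $e^{\pm t}$, where $2\cosh t=2+(a-b)^2\sin^2\theta/(ab)$. Thus $D_{\rm ai}(A_0,A_\theta)=2t^2$.

For positive $2\times2$ matrices, $(\mathrm{tr}M^{1/2})^2=\mathrm{tr}M+2\sqrt{\det M}$. This gives
$$D_{\rm BW}(A_0,A_\theta)=2(a+b)-2\sqrt{(a+b)^2-(a-b)^2\sin^2\theta}.$$

Finally, put $m=\frac{a+b}2$, $r=\frac{a-b}2$ and $G(s)=\frac12[f(m+s)+f(m-s)]-f(m)$. The eigenvalues of $\frac12(A_0+A_\theta)$ are $m\pm r\cos\theta$, so
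$$D_f(A_0,A_\theta)=2G(r)-2G(r\cos\theta),\qquad\delta(a,b)=G(r). \tag{7}$$
Letting $\theta\to0$ gives the three values of $\rho$, the last being $\frac12rG'(r)$.

**Proof of Corollary 2.** A quadratic $f$ gives a multiple of $\|A-B\|_F^2$.

Conversely, let $D_f$ be Hilbertian on $\mathrm{Sym}_n(J)$. Theorem 1, (3) and (7) give $G(r\cos\theta)=G(r)\cos^2\theta$, so $G$ is a multiple of $s^2$. Differentiating twice gives $f''(m+s)+f''(m-s)=2f''(m)$ whenever $m\pm s\in J$. Since $f''$ is continuous, it is affine.

Write $f(\gamma+x)=\sum_{i\le3}f_ix^i$. Then
$$k(\gamma+x,\gamma+y)=\tfrac14f_2\,xy+\tfrac3{16}f_3\,(x^2y+xy^2).$$
This kernel is positive definite by (5). The functions $x$ and $x^2$ are linearly independent on an interval, so the $2\times2$ coefficient matrix is positive semidefinite. Its entry for $x^2y^2$ is zero, which forces $f_3=0$. ∎

### 5.2 Proofs for the bandwidth dichotomy

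The proof encodes the Taylor coefficients of $D$ as weights of colored cycles. Positive definiteness turns these weights into characters of the infinite symmetric group.

**Lemma 8 (Thoma [25]).** *Let $\chi$ be a positive definite function on the group of finitely supported permutations of $\mathbb N$. Suppose that $\chi(\sigma)=\prod_{m\ge2}r_m^{N_m(\sigma)}$, where $N_m(\sigma)$ is the number of $m$-cycles of $\sigma$. Then there are $\alpha_i,\beta_i\ge0$ with $\sum_i(\alpha_i+\beta_i)\le1$ such that*
$$r_m=\sum_i\alpha_i^m-\sum_i(-\beta_i)^m\qquad(m\ge2).$$

**Lemma 9.** *Let $H=(h_{ij})$ be a symmetric $r\times r$ matrix. Suppose that for each $N$ there is a positive semidefinite matrix indexed by the pairs $(i,l)$, $i\le r$, $l\le N$, whose entry at distinct indices $(i,l)$, $(j,l')$ is $h_{ij}$, and whose diagonal is bounded independently of $N$. Then $H$ is positive semidefinite.*

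**Proof.** The quadratic form at the vector with entries $z_i/N$ equals $z^THz+O(1/N)$. ∎

**Derivatives along graphs.** Put $F(X,Y)=-D(\gamma I+X,\gamma I+Y)$. For an edge $e=\{i,j\}$, let $E_e=e_ie_j^T+e_je_i^T$. For a multigraph $G$ on $\{1,\ldots,n\}$ with red and blue edges, define
$$\partial_GF=\Big(\prod_{e\in G}\frac{\partial}{\partial t_e}\Big)F\Big(\sum_{e\text{ red}}t_eE_e,\sum_{e\text{ blue}}t_eE_e\Big)\Big|_{t=0},$$
and likewise for other functions of $(X,Y)$.

By A2-A3, $\partial_GF$ and $\partial_Ge^{\lambda F}$ are unchanged by relabeling the vertices or adding isolated ones. Moreover, as a function of $t$, $F$ is a sum over the connected components of $G$. Hence $\partial_Ge^{\lambda F}$ is a product over the components, and $\partial_GF=0$ if two components contain edges.

If $G$ has a vertex of degree one, changing the sign of that coordinate changes the sign of exactly one $t_e$. Then $\partial_GF=0$ by A2. Every nonempty proper set of edges of a cycle $C$ has such a vertex. Since $F(0,0)=0$, the chain rule gives
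$$\partial_Ce^{\lambda F}=\lambda\,\partial_CF. \tag{8}$$

An *arc* of a colored cycle is a maximal run of edges of one color. If $C$ has $2m$ arcs, of lengths $p_1,\ldots,p_{2m}$ in cyclic order, put
$$w(p_1,\ldots,p_{2m})=\partial_CF.$$
By A1-A2, this does not depend on which color comes first, and it is invariant under cyclic shifts and reversal.

A *diagram* on a finite set $V$ is a perfect matching of $V$ whose pairs are labeled by positive integers. The union of two diagrams $M,M'$ on $V$ consists of cycles that alternate between $M$ and $M'$. A pair common to both counts as a cycle of length two. Define
$$\langle M,M'\rangle_\lambda=\prod_{\text{cycles of }M\cup M'}\lambda\,w(\text{labels along the cycle}).$$

**Lemma 10.** *For $\lambda\in\Lambda(D)$, the kernel $\langle\cdot,\cdot\rangle_\lambda$ is positive definite on the diagrams on $V$.*

**Proof.** Take diagrams $M_1,\ldots,M_r$. For $l\le N$, form a graph $G_{i,l}$ by replacing each pair of $M_i$ with label $p$ by a path of $p$ edges. Use new interior vertices for every path of every graph, and take $n$ large enough to hold all the vertices.

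Consider the matrix with entries $\partial_Ge^{\lambda F}$, where $G$ consists of $G_{i,l}$ in red and $G_{j,l'}$ in blue. Applying the same family of finite differences to both arguments of a positive definite kernel gives a positive semidefinite matrix. Our matrix is a limit of such matrices, so it is positive semidefinite.

For $(i,l)\ne(j,l')$, the graph $G$ is a disjoint union of cycles, and the entry is $\langle M_i,M_j\rangle_\lambda$ by (8). The diagonal entries do not depend on $l$ or $N$. Lemma 9 completes the proof. ∎

**Lemma 11.** *Suppose that alternative (ii) of Theorem 3 fails. Then $w(p,p,p,p,p,p)=0$ for every $p\ge1$.*

**Proof.** The set $\Lambda(D)$ is nonempty, since (ii) fails. Fix $p$ and let $w_m=w(p,\ldots,p)$, with $2m$ arguments. For a permutation $\sigma$ of $\{1,\ldots,r\}$, let $M_\sigma$ be the diagram on $\{1,\ldots,r,1',\ldots,r'\}$ that pairs $i$ with $\sigma(i)'$, all labels being $p$. For $\lambda\in\Lambda(D)$,
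$$\langle M_\sigma,M_\tau\rangle_\lambda=\prod_{\text{cycles }z\text{ of }\tau^{-1}\sigma}\lambda w_{|z|}.$$
By Lemma 10, $w_1\ge0$. If $w_1=0$, every $M_\sigma$ has norm zero, so every $w_m$ vanishes.

Let $w_1>0$. After division by $(\lambda w_1)^r$, Lemma 8 applies with $r_m=\lambda w_m/(\lambda w_1)^m$. Put $x_i=\lambda w_1\alpha_i$ and $y_i=\lambda w_1\beta_i$. Let $\mu_\lambda$ be the signed measure that places mass $x_i^2$ at $x_i$ and mass $-y_i^2$ at $-y_i$, for each $i$. Then
$$\lambda w_m=\int t^{m-2}\,d\mu_\lambda(t)\qquad(m\ge2).$$
A finite signed measure with compact support is determined by its moments. Hence $\mu_\lambda=\lambda\mu$, with $\mu$ independent of $\lambda\in\Lambda(D)$.

If $\mu\ne0$, it has an atom $t\ne0$. The number $|\mu_\lambda(\{t\})|/t^2$ counts the $x_i$ equal to $t$ when $t>0$, and the $y_i$ equal to $-t$ when $t<0$. So every $\lambda\in\Lambda(D)$ is an integer multiple of $t^2/|\mu(\{t\})|$, contrary to the assumption. Thus $\mu=0$, and in particular $w_3=0$. ∎

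**Lemma 12.** *Suppose that $\Lambda(D)\ne\emptyset$ and $w(p,q,r,r,q,p)=0$. Then $w(p,q,r,s_4,\ldots,s_{2m})=0$ for all $m\ge2$ and all $s_4,\ldots,s_{2m}$.*

**Proof.** Fix $\lambda\in\Lambda(D)$. Put $\omega=\lambda w(p,q,r,s_4,\ldots,s_{2m})$ and $\nu=\lambda w(q,q)\ge0$. On the set $\{x_l,y_l:l\le N\}\cup\{z_3,\ldots,z_{2m}\}$, define the following diagrams.

- $M$ has the pairs $\{x_l,y_l\}$ with label $q$ for all $l$, and $\{z_{i-1},z_i\}$ with label $s_i$ for even $i\ge4$.
- For $j\le N$, $M_j$ has $\{z_{2m},x_j\}$ with label $p$, $\{y_j,z_3\}$ with label $r$, $\{x_l,y_l\}$ with label $q$ for $l\ne j$, and $\{z_{i-1},z_i\}$ with label $s_i$ for odd $i\ge5$.

For $i\ne j$, the union $M_i\cup M_j$ contains the cycle $z_{2m},x_i,y_i,z_3,y_j,x_j$, whose labels are $p,q,r,r,q,p$. Hence $\langle M_i,M_j\rangle_\lambda=0$. Furthermore,
$$\langle M_j,M_j\rangle_\lambda=C_1\nu^{N-1},\qquad\langle M,M\rangle_\lambda=C_2\nu^N,\qquad\langle M_j,M\rangle_\lambda=\omega\nu^{N-1},$$
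with $C_1,C_2$ independent of $N$.

If $\nu=0$, take $N=1$. Then $M$ has norm zero, so $\omega=0$. If $\nu>0$, the Cauchy-Schwarz inequality for $\sum_jM_j$ and $M$ gives $N\omega^2\le C_1C_2\nu$ for every $N$. Again $\omega=0$. ∎

**Proof of Theorem 3.** The two alternatives exclude each other. We assume that (ii) fails and derive (i).

*(a) Cycles with at least four arcs have weight zero.* We apply Lemma 12 three times, always to cycles with at least four arcs.

- By Lemma 11, every such cycle with consecutive arc lengths $q,q,q$ has weight zero.
- In particular $w(p,q,q,q,q,p)=0$. So every such cycle with consecutive lengths $p,q,q$ has weight zero.
- The sequence $p,q,r,r,q,p$ contains $q,r,r$, so $w(p,q,r,r,q,p)=0$ for all $p,q,r$. So every such cycle has weight zero.

*(b) The Taylor series of $F$.* Let $F_{pq}$ be the Taylor component of degree $p$ in $X$ and $q$ in $Y$, where $\ell=p+q\ge1$. Let $C$ be a cycle with $p$ red and $q$ blue edges. The derivative $\partial_C\mathrm{tr}(X^pY^q)$ counts, with positive weights, the closed walks that use every edge once and use the red edges first. It is positive if the red edges are consecutive, and zero otherwise.

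Up to isomorphism, exactly one such cycle has consecutive red edges, and all the others have at least four arcs. By (a), there is a constant $c_{pq}$, independent of $n$, for which
$$H=F_{pq}-c_{pq}\,\mathrm{tr}(X^pY^q)$$
has zero derivative along every cycle. The polynomial $H$ is orthogonally invariant and additive over blocks.

Let $n\ge\ell$. Polarize $H$ and evaluate it on the matrices $x_iy_i^T+y_ix_i^T$, $i\le\ell$. This gives an $O(n)$-invariant multilinear form in $2\ell$ vectors. By the first fundamental theorem for $O(n)$ [27], it is a linear combination of products of inner products, one for each pairing of the vectors.

The coefficient of a pairing is found by assigning a different standard basis vector to each of its pairs. It equals $\partial_GH$ for a multigraph $G$ whose non-isolated vertices have degree two, loops counting twice. Such a $G$ is one cycle or a disjoint union of several, and in both cases $\partial_GH=0$. Hence $H=0$. Appending zero blocks gives the same conclusion for $n<\ell$.

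*(c) $D=\delta^\sharp$.* The case $n=1$ of (b) gives $-\delta(\gamma+x,\gamma+y)=\sum c_{pq}x^py^q$ near the origin. By (1), for small $X,Y$,
$$-\delta^\sharp(\gamma I+X,\gamma I+Y)=\sum_{p,q}c_{pq}\,\mathrm{tr}(X^pY^q)=F(X,Y).$$
For a compact interval $J'\subset J$, $\delta$ extends holomorphically to a neighborhood of $J'\times J'$. For spectra in $J'$ and contours closely surrounding $J'$,
$$\delta^\sharp(A,B)=\frac1{(2\pi i)^2}\oint\!\!\oint\delta(z,z')\,\mathrm{tr}[(z-A)^{-1}(z'-B)^{-1}]\,dz\,dz'.$$
Thus $\delta^\sharp$ is analytic on the convex open set $\mathrm{Sym}_n(J)^2$. By A4, it equals $D$ on all of this set.

*(d) $\delta$ is Hilbertian.* For $\lambda\in\Lambda(D)$, the kernel
$$\exp\big(\lambda[D(A,\gamma I)+D(B,\gamma I)-D(A,B)]\big)$$
is positive definite. By (c), its value at $A=\gamma I+(a-\gamma)uu^T$ and $B=\gamma I+(b-\gamma)vv^T$ is $\exp(2\lambda k(a,b)\langle u,v\rangle^2)$.

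Given $a_1,\ldots,a_r\in J$ and $0<s<1$, choose $rN$ unit vectors with pairwise inner products $\sqrt s$, and use $N$ of them with each $a_i$. Lemma 9 shows that $e^{2\lambda sk}$ is positive definite. So is
$$e^{-\lambda s\delta(a,b)}=e^{-\lambda sk(a,a)}\,e^{2\lambda sk(a,b)}\,e^{-\lambda sk(b,b)}.$$
Taking products extends this to all $s>0$. By Schoenberg's theorem $\delta$ is Hilbertian, and (2) gives $\Lambda(D)=(0,\infty)$. ∎

### 5.3 Proofs for the optimality of spectral feature maps

Starting from arbitrary embeddings, we construct a Hilbertian divergence with the same distortion bound, to which Theorem 1 applies.

**Lemma 13.** *If $c(D)\le C$, there is a family $\psi=(\psi_n)$ of Hilbertian functions satisfying A2 and $D\le\psi\le C^2D$, such that for all $A,B,Z$,*
$$\psi(A\oplus Z,B\oplus Z)=\psi(A,B),\qquad\psi(A\oplus A,B\oplus B)=2\psi(A,B). \tag{9}$$

**Proof.** Let $\mathcal K$ be the set of families of Hilbertian functions that satisfy A2 and $D\le\psi\le C^2D$. It is convex. By Tychonoff's theorem, it is compact under pointwise convergence.

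The same compactness shows that the infimum defining $c_n(D)$ is attained. An embedding attaining it is continuous, by A1 and the upper bound. Averaging $\psi_n(UAU^T,UBU^T)$ over the Haar measure of $O(n)$ then shows that $\mathcal K\ne\emptyset$.

By A3, the formulas
$$(T_Z\psi)(A,B)=\psi(A\oplus Z,B\oplus Z),\qquad(T\psi)(A,B)=\tfrac12\psi(A\oplus A,B\oplus B)$$
define continuous affine maps of $\mathcal K$ into itself. By A2, the maps $T_Z$ commute with one another, and $T_ZT=TT_{Z\oplus Z}$.

By the Markov-Kakutani theorem, the common fixed points of the $T_Z$ form a nonempty compact convex set. The last identity shows that $T$ preserves this set, so $T$ has a fixed point in it. ∎

Fix such a $\psi$, and let $\Phi$ denote an embedding realizing it in the dimension at hand. A *move* is a pair $s=(S_0,S_1)$ of matrices of equal size. We write $\psi(s)=\psi(S_0,S_1)$, and we form direct sums of moves componentwise. A *swap* is a move of the form $(A\oplus B,B\oplus A)$, with $A$ and $B$ of equal size.

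For moves $s=(S_0,S_1)$ and $t=(Y_0,Y_1)$, and a possibly empty block $Z$, consider the mixed difference
$$\Delta(s,t)=\sum_{i,j\in\{0,1\}}(-1)^{i+j}\,\Phi(S_i\oplus Y_j\oplus Z).$$

**Lemma 14.** *If $s$ is a swap and $t$ is any move, then $\Delta(s,t)=0$ and $\psi(s\oplus t)=\psi(s)+\psi(t)$. This holds for any placement of the blocks along the diagonal.*

**Proof.** The four points in $\Delta(s,t)$ form a quadrilateral, and $\|\Delta(s,t)\|^2$ is the sum of its squared sides minus the sum of its squared diagonals. One permutation of coordinates exchanges $S_0$ and $S_1$, so the diagonals have equal length by A2. Using (9),
$$\|\Delta(s,t)\|^2=2[\psi(s)+\psi(t)-\psi(s\oplus t)]. \tag{10}$$
This depends neither on $Z$ nor on the placement of the blocks. By (9) again, $\Delta(s,s)=0$.

For $\epsilon\in\{0,1\}^N$ and $j\in\{0,1\}$, put $\Phi_j(\epsilon)=\Phi(S_{\epsilon_1}\oplus\cdots\oplus S_{\epsilon_N}\oplus Y_j)$. All mixed differences in two coordinates of $\epsilon$ vanish, so
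$$\Phi_j(\epsilon)=\Phi_j(0)+\sum_i\epsilon_iv_i^j,\qquad\|v_i^0-v_i^1\|=\|\Delta(s,t)\|.$$
By (9), $\|\Phi_0(\epsilon)-\Phi_1(\epsilon)\|^2=\psi(t)$ for every $\epsilon$. For uniformly random $\epsilon$, the second moment is at least the variance, which gives
$$\psi(t)\ge\frac14\sum_{i=1}^N\|v_i^0-v_i^1\|^2=\frac N4\|\Delta(s,t)\|^2.$$
Since $N$ is arbitrary, $\Delta(s,t)=0$. Additivity now follows from (10). ∎

**Proof of Theorem 4.** Sufficiency follows from (2). For necessity, take $\psi$ from Lemma 13 and put
$$\widetilde D(A,B)=\tfrac12\psi(A\oplus B,B\oplus A).$$
Then $\widetilde D$ satisfies A1-A2 and $D\le\widetilde D\le C^2D$. Lemma 14, applied to two swaps, gives A3. We claim that $\widetilde D_n$ is Hilbertian.

Consider matrices with four diagonal blocks of size $n$. For $i\ne j$, let $\sigma_{ij}(A,B)$ be the value of $\Phi$ with $A$ in block $i$ and $B$ in block $j$, minus its value with these two blocks exchanged. By Lemma 14, this vector does not depend on the other two blocks. Also
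$$\|\sigma_{ij}(A,B)\|^2=2\widetilde D(A,B),\qquad\sigma_{ij}(A,B)=-\sigma_{ij}(B,A)=-\sigma_{ji}(A,B).$$

Fix $A,B,Z\in\mathrm{Sym}_n(J)$ and put $\omega_{ij}=\sigma_{ij}(A,B)+\sigma_{ij}(B,Z)+\sigma_{ij}(Z,A)$. In three distinct blocks $i,j,l$, follow the closed path
$$ABZ\to BAZ\to BZA\to ZBA\to ZAB\to AZB\to ABZ.$$
The six differences of $\Phi$ sum to zero, which reads $\omega_{ij}-\omega_{jl}=0$. Therefore
$$\omega_{12}=\omega_{23}=\omega_{34}=\omega_{42}=\omega_{21}=-\omega_{12},$$
so $\omega_{12}=0$. That is, $\sigma_{12}(A,B)=\sigma_{12}(A,Z)-\sigma_{12}(B,Z)$. For fixed $Z$, the map $A\mapsto2^{-1/2}\sigma_{12}(A,Z)$ thus realizes $\widetilde D_n$, proving the claim.

By Theorem 1, $\zeta=\widetilde D_1$ is Hilbertian and $\widetilde D_n=\zeta^\sharp$ for $n\ge3$. Appending common blocks gives the same identity for $n\le2$. ∎

### 5.4 Proofs for the exact distortions

**Proof of Theorem 5.** Let $R$ denote the supremum. Suppose that $C=c(D)<\infty$, and take $\zeta$ from Theorem 4. The case $n=1$ gives $\delta\le\zeta\le C^2\delta$. Equation (3) with $\theta\to0$ gives $\rho\le\zeta\le C^2\rho$. Hence $R\le C^2$.

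For the reverse inequality we may assume $R<\infty$. If $\delta^\sharp\le D\le\rho^\sharp$, then $D\le R\delta^\sharp\le RD$. If $\rho^\sharp\le D\le\delta^\sharp$, then $D\le\delta^\sharp\le R\rho^\sharp\le RD$. In both cases (2) gives $c(D)^2\le R$. ∎

**Lemma 15.** *For $D_{\rm BW}$, we have $\rho^\sharp\le D_{\rm BW}\le\delta^\sharp$.*

**Proof.** The choice $U=I$ gives the upper bound. For any orthogonal $U$, put
$$M=A^{1/2}-B^{1/2}U,\qquad W_{ij}=\langle u_i,v_j\rangle,\qquad V_{ij}=\langle u_i,U^Tv_j\rangle.$$
Then
$$u_i^TMU^Tv_j=\sqrt{a_i}\,V_{ij}-\sqrt{b_j}\,W_{ij},\qquad v_j^TMu_i=\sqrt{a_i}\,W_{ij}-\sqrt{b_j}\,V_{ij}.$$
The squares in each array sum to $\|M\|_F^2$. Adding them and minimizing each term over $V_{ij}\in\mathbb R$ gives
$$2\|M\|_F^2=\sum_{i,j}\Big[(a_i+b_j)(V_{ij}^2+W_{ij}^2)-4\sqrt{a_ib_j}\,V_{ij}W_{ij}\Big]\ge\sum_{i,j}\frac{(a_i-b_j)^2}{a_i+b_j}W_{ij}^2.$$
The right side is $2\rho^\sharp(A,B)$. ∎

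**Lemma 16.** *If $f$ is operator convex on $(0,\infty)$ and not affine, then $\delta$ is Hilbertian, $\delta$ and $\rho$ are positive off the diagonal, and $\delta^\sharp\le D_f\le\rho^\sharp$.*

**Proof.** Up to an affine term, such an $f$ has the representation [16, 12]
$$f(x)=\beta x^2+\int_{[0,\infty)}\frac{(x-1)^2}{x+t}\,d\mu(t),$$
where $\beta\ge0$, $\mu\ge0$ and $\int(1+t)^{-1}d\mu<\infty$; see also [14]. The integrand is $(1+t)^2/(x+t)$ plus an affine function of $x$. The quantities $D_f$, $\delta$ and $\rho$ are linear in $f$ and vanish for affine $f$. It therefore suffices to treat $x^2$ and, after a shift, $1/x$.

For $f(x)=x^2$, all of $\delta^\sharp$, $D_f$ and $\rho^\sharp$ equal $\frac14\|A-B\|_F^2$.

Now let $f(x)=1/x$. Then $\delta(a,b)=\int_0^\infty(e^{-sa}-e^{-sb})^2ds$ is Hilbertian, and $\delta,\rho>0$ for $a\ne b$. Put $Q=(A+B)^{-1}$, $Q_{ij}=u_i^TQv_j$ and $W_{ij}=\langle u_i,v_j\rangle$. We have
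$$\mathrm{tr}\,Q=\sum_{i,j}Q_{ij}W_{ij},\qquad\mathrm{tr}\,Q=\mathrm{tr}[Q(A+B)Q]=\sum_{i,j}(a_i+b_j)Q_{ij}^2.$$
The Cauchy-Schwarz inequality gives $\mathrm{tr}\,Q\le\sum_{i,j}W_{ij}^2/(a_i+b_j)$, which is equivalent to $\delta^\sharp\le D_f$.

For the upper bound, put $M=\frac12(A+B)$, $H=\frac12(A-B)$ and $Z=M^{-1/2}HM^{-1/2}$, so that $\|Z\|<1$. The even part of $g(s)=\mathrm{tr}(M+sH)^{-1}$ is $\sum_{j\ge0}g_js^{2j}$, where $g_j=\mathrm{tr}(M^{-1}Z^{2j})\ge0$. Consequently
$$D_f(A,B)=\sum_{j\ge1}g_j\le\sum_{j\ge1}jg_j=\frac{g'(1)-g'(-1)}4=\frac18\mathrm{tr}[(A-B)(f'(A)-f'(B))].$$
The right side is $\rho^\sharp(A,B)$. ∎

**Proof of Corollary 6.** (i) For $D_{\rm BW}$, $\delta$ is Hilbertian, and $\delta/\rho=2(a+b)/(\sqrt a+\sqrt b)^2$ increases with $a/b\ge1$. Theorem 5 and Lemma 15 give the case $\alpha=\frac12$. For general $\alpha$, the map $A\mapsto A^{2\alpha}$ is a bijection onto $\mathrm{Sym}_n(J')$, where the endpoints of $J'$ have ratio $\kappa^{2|\alpha|}$. The stated formula is unchanged when $\alpha$ is replaced by $-\alpha$, so the claim follows.

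(ii) The general formula follows from Theorem 5 and Lemma 16. For $f=x^\alpha$ and $f=-\log x$, the ratio $\rho/\delta$ is invariant under scaling of $(a,b)$, so we may take $a=1+s$ and $b=1-s$. By (7),
$$\frac\rho\delta=\frac{\sum_{j\ge1}jh_js^{2j}}{\sum_{j\ge1}h_js^{2j}},\qquad h_j=\frac{f^{(2j)}(1)}{(2j)!}\ge0.$$
Its derivative with respect to $\log s^2$ is a variance, so the ratio is nondecreasing in $s\in(0,1)$. Letting $b/a\to0$ for $x^\alpha$, and taking $a/b=\kappa$ for $-\log x$, gives the two stated values. ∎
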